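# Optimal Candidate Positioning under Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A new candidate enters an election with $n$ voters, $m$ opponents and $d$ issues, and looks for the position in $\mathbb R^d$ that wins the most votes. For fixed $d$, Cleveland, de Keijzer and Polukarov solve this problem in time $O(n^{d+1})$ for one opponent and an $\ell^p$-norm with integer $p>1$. We allow any number of opponents, and we let every voter use an arbitrary norm of her own. The norms are accessed through unit-cost convex programs that involve at most $d$ voters. For every fixed $d\ge2$, we give a randomised algorithm that finds an optimal position with high probability in total time $\tilde O(n^d+nm)$. In this model, $\Omega(n^d)$ steps are necessary already against two opponents. Against one opponent the time drops to $\tilde O(n^{d-1})$, given the same access to directional derivatives of the norms. For weighted $\ell^p$-norms with fixed rational $p\ge1$ or $p=\infty$, both upper bounds hold for bit operations, up to a factor polynomial in the length of one input number.

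## 1 Introduction

In a spatial election, voters and candidates are points of an issue space, and each voter supports the nearest candidate. Voters need not agree on what "nearest" means. One may add up her disagreements with a candidate, another may look only at the worst of them, and a third may treat two issues as linked. We ask how quickly a new candidate can find the best position in front of such an electorate.

Cleveland, de Keijzer and Polukarov [9] call this problem *optimal candidate positioning*. They prove it NP-hard when the number $d$ of issues is part of the input. Their main algorithmic theorem solves it in time $O(n^{d+1})$ for fixed $d$, a single opponent, and an $\ell^p$-norm with integer $p>1$. For several opponents, they obtain time $O(n^{2d-2}\log n+nm)$ under the Euclidean norm, and an $m$-approximation for the other values of $p$.

They ask whether the factor $2$ in this exponent can be lowered, whether several opponents can be handled exactly under other norms, and what happens for $\ell^1$ and $\ell^\infty$. They also point to an obstacle for voter-specific distances: $n$ convex regions can cut the plane into $2^n$ cells.

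We show that none of these generalisations raises the exponent above $d$.

### Our Contributions

Throughout, $d\ge2$ is fixed. The algorithms are randomised and return an exact optimum with high probability. General norms are accessed through the primitives of Section 3, which are convex programs involving at most $d$ voters.

- **Deepest point among convex sets (Section 4).** Given such primitives for $n$ compact convex sets in $\mathbb R^d$, we find a point in the largest number of sets in time $\tilde O(n^d)$. We assume neither smoothness, nor general position, nor a bound on the complexity of the sets. The best bound we know from earlier work in this generality is $O(n^{d+1})$.

- **One opponent (Section 5).** For arbitrary voter-specific norms, we find an optimal position in time $\tilde O(n^{d-1})$, provided that the primitives are also available for directional derivatives.

- **Many opponents (Section 6.1).** For arbitrary voter-specific norms and any $m$, we find an optimal position in time $\tilde O(n^d+nm)$. For weighted $\ell^p$-norms with fixed rational $p\ge1$ or $p=\infty$, no oracle is needed and the output is rational.

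- **Optimality (Section 6.2).** With voter-specific norms and $m=2$, every bounded-error algorithm needs $\Omega(n^d)$ primitives.

## 2 Related work

For one opponent and a smooth norm, the reduction in [9] replaces each voter by a halfspace. The result is the densest hemisphere problem, which Johnson and Preparata [15] solve in time $O(n^{d-1}\log n)$. The exponent $d-1$ is therefore not new for smooth norms. For other norms the halfspaces become convex cones, and that algorithm does not apply.

With several opponents, the task is to find a deepest point in a family of balls, and fast algorithms are known for special shapes. Chazelle and Lee [4] handle congruent discs in time $O(n^2)$. Petručeņa [18] recently obtained $O(n^d)$ for congruent Euclidean balls in every fixed dimension $d\ge2$. For axis-parallel boxes, and thus for $\ell^\infty$, the exponent $d/2$ is achievable [3]. For semi-algebraic sets of constant complexity, enumerating sign conditions takes $O(n^{d+1})$ operations [1]. All these methods use that a few boundaries intersect in a bounded number of pieces. Conditional lower bounds for halfspaces and balls appear in [12, 17, 18].

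For general convex sets, the standard method computes an extreme point of every intersection of at most $d$ sets and tests it against all $n$ sets. It takes time $O(n^{d+1})$. Enumerations of this kind are used in robust fitting [6] and in piercing problems [10]. Matoušek [16] gives faster algorithms when the optimum misses few sets.

The closest structural result is due to Bukh and Jeffs [2]. They apply Helly's theorem inside a hyperplane to show that the projections of the $d$-wise intersections on a line determine which subfamilies intersect. So $O(n^d)$ primitives carry all the necessary *information*. Our contribution is to extract a largest intersecting subfamily in about that much *time*. We use their slicing argument in Lemma 2 and Proposition 1.

We also borrow the following tools.

- Ordering intersections by their extreme points goes back to Wegner [19].
- The estimate on violated constraints in Appendix B is the sampling lemma of Clarkson [7] and of Gärtner and Welzl [13].
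- The count of points that miss few sets, in Lemma 5, is a Clarkson–Shor argument [8, 16].
- Lemma 3 combines low-degree peeling [5] with offline divide and conquer over time [11]. Cliques in graphs that are sparse at every moment are studied in [14].

## 3 Preliminaries

**High-level intuition.** There are only $O(n^d)$ positions worth trying, but counting the votes at each of them from scratch costs another factor $n$. We obtain the supporters of a position by correcting those of a similar position. If a point keeps a random sample of the supporters of $q$, then it keeps most of them. If $q$ is nearly optimal, that point cannot have many other supporters either. So a sample identifies positions whose sets of supporters are almost equal, and it remains to find the few differences.

We write $[n]=\{1,\dots,n\}$. The notation $\tilde O$ hides a factor $\log^{O(1)}n$, and all constants, including this exponent, may depend on $d$. *With high probability* means with probability at least $1-1/n$. Time bounds hold in the worst case.

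**Definition 3.1.** An *election instance* consists of voter locations $x_1,\dots,x_n\in\mathbb R^d$, candidate locations $t_1,\dots,t_m\in\mathbb R^d$ different from these, and a norm $\|\cdot\|_i$ for each voter $i$. Put
$$r_i=\min_{j\in[m]}\|t_j-x_i\|_i,\qquad f_i(z)=\|z-x_i\|_i-r_i .$$
The *critical region* of voter $i$ is $B_i=\{z:f_i(z)<0\}$.

As in [9], ties go against the new candidate, so the critical regions are open.

> **Optimal Candidate Positioning (OCP)**
>
> *Input:* An election instance.
>
> *Goal:* Find $z\in\mathbb R^d$ that maximises $\nu(z)=|\{i:z\in B_i\}|$.

An arbitrary norm has no finite description, so we must say how it is accessed. For $S\subseteq[n]$ with $1\le|S|\le d$, let $f_S=\max_{i\in S}f_i$. A *domain* $Q$ is the whole space, a closed axis-parallel box, or a segment. We use a real RAM on which the following *primitives* take unit time.

- **(P1)** Evaluate a voter's norm at a given vector.
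- **(P2)** Given $S$ and $Q$, compute $\min_Q f_S$.
- **(P3)** Given $S$, $Q$ and $\theta$, return the lexicographically least and greatest points of $\{z\in Q:f_S(z)\le\theta\}$, or report that this set is empty.

We use the same primitives for other families of convex functions, with (P1) meaning evaluation of one function.

## 4 Finding a deepest point among convex sets

Let $K_1,\dots,K_n\subseteq\mathbb R^d$ be compact convex sets. Write $K_A=\bigcap_{i\in A}K_i$, with $K_\varnothing=\mathbb R^d$. We assume two unit-time operations:

- testing whether a point lies in $K_i$;
- for $1\le|S|\le d$, finding the two lexicographic extremes of $K_S$ or learning that $K_S$ is empty.

Let $V(z)=\{i:z\in K_i\}$. The *deficit* of $z$ is $\delta(z)=\max_y|V(y)|-|V(z)|$. For any two points $q$ and $w$,
$$\delta(w)+|V(w)\setminus V(q)|=\delta(q)+|V(q)\setminus V(w)| .\tag{1}$$
All four terms are non-negative, so the right side bounds each term on the left.

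### 4.1 Corners

Inequalities between points refer to the lexicographic order. On any finite set of points, this order is induced by a linear function, namely $z\mapsto\sum_k\varepsilon^kz_k$ for small $\varepsilon>0$.

If $A$ and $K_A$ are non-empty, let $a^-(A)$ and $a^+(A)$ be the least and greatest points of $K_A$. Let $a^-(\varnothing)$ be a point smaller than all points of all the sets, and let $a^+(\varnothing)$ be a point greater than them. These two points lie in no set. Directly from the definitions,
$$A'\subseteq A\subseteq V(a^\pm(A'))\quad\Longrightarrow\quad a^\pm(A)=a^\pm(A').\tag{2}$$
The first lemma is standard.

**Lemma 1.** *If $K_A\neq\varnothing$, then for each sign there is $S\subseteq A$ with $|S|\le d$ and $a^\pm(S)=a^\pm(A)$.*

*Proof.* Assume $A\ne\varnothing$ and, by symmetry, take the sign $-$. The convex set $\{z:z<a^-(A)\}$ and the sets $K_i$, $i\in A$, have no common point. By Helly's theorem, at most $d+1$ of them have no common point. The first set is among these, and the others form $S$. ∎

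**Definition 4.1.** A *corner* $v$ consists of a sign and a set $S_v\subseteq[n]$ with $|S_v|\le d$ and $K_{S_v}\ne\varnothing$. Its *location* is $a^\pm(S_v)$, which we also denote by $v$.

Different corners may have the same location. There are $O(n^d)$ corners, and we compute all of them at the start. For every point $z$, Lemma 1 applied to $V(z)$ gives a corner $v$ with $V(v)\supseteq V(z)$. In particular, some corner has deficit $0$.

The next lemma lets us conclude that a set contains a corner without testing it.

**Lemma 2.** *Let $q$ be a corner with $S=S_q$ of size $d$. For each $j\in S$, let $u_j,u'_j\in K_{S\setminus\{j\}}$ satisfy $u_j\le q\le u'_j$. Then $q$ lies in the convex hull $C$ of these $2d$ points.*

*Proof.* For $i\in S$, let $C_i$ be the convex hull of $q$ and all $u_j,u'_j$ with $j\ne i$. Then $C_i\subseteq K_i$. Hence $q$ is a lexicographic extreme of the polytope $\Pi=\bigcap_{i\in S}C_i$.

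Choose a linear function that induces the lexicographic order on the vertices of $\Pi$ and the $2d$ given points. Let $H$ be its level hyperplane through $q$. Then $\Pi\cap H=\{q\}$.

Consider the $d+1$ convex sets $C\cap H$ and $C_i\cap H$, $i\in S$. If we omit the first, the rest contain $q$. If we omit $C_j\cap H$, the rest contain a point where the segment $[u_j,u'_j]$ meets $H$. By Helly's theorem in $H$, all $d+1$ sets have a common point. This point must be $q$. ∎

We also need a combinatorial routine. Let $\mathcal H$ be a family of $d$-element sets, each equipped with a closed interval of a linear order. A *clique* is a set of size $d+1$ whose $d$-subsets all belong to $\mathcal H$ and have intervals with a common point. For $\mathcal E\subseteq\mathcal H$, let $\partial\mathcal E$ be the family of all $(d-1)$-subsets of members of $\mathcal E$.

**Lemma 3.** *Let $|\mathcal H|=N\le n^{O(1)}$ and $c\ge1$. Suppose that $|\mathcal E|\le c\,|\partial\mathcal E|$ for every subfamily $\mathcal E$ whose intervals have a common point. Then a list of $(d+1)$-sets that contains all cliques can be produced in time $\tilde O(c^2N)$. Each listed set is a union of two members of $\mathcal H$.*

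The proof is in Appendix A.

### 4.2 Random groups

We use the following parameters.

- Let $M=2^{d+2}$, and fix a power of two $b\ge8Md+2$.
- Let $s$ be the least power of $b$ that is at least $C_0\log n$, where $C_0$ is a sufficiently large constant.
- Let $g_0$ be the least power of $b$ that is at least $\max\{n,s\}$.
- Let $c=(d+2)(10s+2b)$, so that $c=O(\log n)$.

Give each $i\in[n]$ an independent uniform label in $[g_0]$. The *levels* are $g=g_0,\,g_0/b,\dots,s$. At level $g$, we cut $[g_0]$ into $g$ equal intervals, which partitions $[n]$ into $g$ *groups*. The first $s$ groups are the *pivots*. A group of level $g/b$ is a union of $b$ groups of level $g$. At the last level, every group is a pivot.

**Definition 4.2.** Let $q$ be a corner and $i\in V(q)$. Let $P$ be a pivot of level $g$, and put $\Phi=V(q)\cap P$. We call $P$ *suitable* for $(q,i)$ if each of the at most $M$ points
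$$w=a^\pm(\Phi\cup O),\qquad O\subseteq S_q\cup\{i\},$$
satisfies $V(w)\cap P=\Phi$ and $\delta(w)\le bg$.

A *difference set* is a set $V(u)\setminus V(v)$, where $u$ and $v$ are corners.

**Lemma 4.** *With high probability, both of the following hold.*

*(a) For every level $g$, every group $X$ of that level, and every $D$ that is a difference set or $[n]$,*
$$\frac{|D|}{2g}-s\le|D\cap X|\le\frac{2|D|}{g}+s .$$

*(b) For every level $g>s$, every corner $q$ with $\delta(q)\le g$, and every $i\in V(q)$, some pivot of level $g$ is suitable for $(q,i)$.*

The proof is in Appendix B. The labels are the only randomness in the algorithm. In Sections 4.3 and 4.4 we assume (a) and (b).

### 4.3 The extension procedure

At level $g$, consider pairs $(v,X)$ of a corner and a group. Such a pair is *stored* if $X$ is a pivot, or $|S_v|<d$, or $S_v$ meets a pivot. For each stored pair we keep an entry $E(v,X)$, subject to the following invariant.

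> **Invariant at level $g$.** Every entry satisfies $E(v,X)\subseteq V(v)\cap X$. Equality holds whenever $\delta(v)\le bg$.

The algorithm never needs to know which corners have small deficit.

Entries can be large, so we represent them with shared structure. Identify $i$ with the binary string formed by its label followed by its index. Store each subset of a group as a binary trie of depth $O(\log n)$, with sizes recorded at the nodes. A dictionary ensures that a node with given children is created only once, so equal subtries have equal identifiers. This standard device, known as hash consing, supports the following operations without altering existing sets:

- comparing two subsets of a group for equality, or inserting or deleting an element, in time $\tilde O(1)$;
- listing up to $k$ elements of a symmetric difference in time $\tilde O(k)$, by descending only where identifiers differ;
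- joining subsets of the $b$ groups that form one group of the next level, in time $\tilde O(1)$.

A subset of a union of $O(1)$ groups is stored as a tuple of tries.

The procedure $\mathrm{Extend}(P,Z)$ receives a pivot $P$ and a set $Z$ that is the union of $P$ and at most $d+1$ further groups. It considers the corners $v$ with $S_v\subseteq Z$. Such a corner is *old* if $|S_v|<d$ or $S_v\cap P\ne\varnothing$, and *new* otherwise. For an old corner, the stored entries provide
$$E(v)=\bigcup_{X\subseteq Z}E(v,X).$$
The aim is to find $V(q)\cap Z$ for the new corners $q$.

We sort the corners under consideration into *classes*
$$\mathcal C_\Phi=\{v:\ E(v,P)=\Phi,\ S_v\cap P\subseteq\Phi\},$$
and ignore those that belong to no class. The *key* of $v$ consists of $S_v\setminus P$ and the sign of $v$. By the invariant and (2),
$$\text{a corner of }\mathcal C_\Phi\text{ with key }(O,\pm)\text{ is located at }a^\pm(\Phi\cup O).\tag{3}$$

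Each non-empty class is processed as follows.

1. **Choose a reference.** Find a corner $v_0$ with key $(\varnothing,-)$, and abandon the class if there is none. This corner is old. Put $I=E(v_0)$. Remove from the class all old corners with $|E(v)\,\triangle\,I|>c$.

2. **Find the losses.** Do the following for each new corner $q$.
   - For each key $(O,\pm)$ with $O\subsetneq S_q$, pick one remaining corner with that key, if there is one. All picked corners are old.
   - Check that, for each $j\in S_q$ and each sign, some picked corner of that sign lies in $K_{S_q\setminus\{j\}}$. If the check fails, $q$ gets no output.
   - Otherwise, for each picked corner $w$ and each $i\in I\setminus E(w)$, test whether $q\in K_i$. Delete the failing elements from $I$ to obtain a set $A_q$.

3. **List small intersecting families outside $I$.** An old corner $v$ *witnesses* every subset of $E(v)\setminus I$ of size at most $d$. A new corner $v$ witnesses every subset of $S_v\setminus I$. Give each witnessed $d$-set the interval from its least to its greatest witness, and run the routine of Lemma 3. Let $\mathcal L$ consist of its output and all witnessed sets.

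4. **Find the gains.** For each $q$ that passed the check in Step 2, test whether $q\in K_i$ for every $i$ with $(S_q\setminus I)\cup\{i\}\in\mathcal L$. Add the successful elements to $A_q$, and output $A_q$. Corners with the same location, sign and set $S_q\setminus I$ share one round of these tests.

A class with $N$ corners is allowed $N\log^{C_1}n$ steps, for a sufficiently large constant $C_1$. It is abandoned if it exceeds this budget. A call therefore takes time $\tilde O((|Z|+1)^d)$.

**Lemma 5.** *Suppose that the invariant holds at level $g$.*

*(a) Every output satisfies $A_q\subseteq V(q)\cap Z$.*

*(b) Let $q$ be new, let $i\in V(q)\cap Z$, and let $P$ be suitable for $(q,i)$. Then $A_q$ is output, contains $i$, and misses at most $c$ elements of $V(q)\cap Z$.*

*Proof.* (a) We have $\Phi\cup S_q\subseteq V(q)$. By (3), the picked corners of sign $-$ are at most $q$, and those of sign $+$ are at least $q$. An element $i\in I$ that is not tested in Step 2 belongs to $E(w)$ for every picked $w$. So $K_i$ contains all picked corners, and by Lemma 2 it contains $q$. Hence $A_q=I\cap V(q)$ after Step 2. Step 4 adds only tested elements of $Z$.

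(b) Put $\Phi=V(q)\cap P$. For each $O\subseteq S_q\cup\{i\}$ and each sign, Lemma 1 gives a corner $v=v^\pm(O)$ of that sign, located at $a^\pm(\Phi\cup O)$, with $S_v\subseteq\Phi\cup O$. By suitability and the invariant, all its entries are exact. Thus $v\in\mathcal C_\Phi$, and $E(v)=V(v)\cap Z$ if $v$ is old.

The corner $q$ has the same location as one of $v^\pm(S_q)$, so it also belongs to $\mathcal C_\Phi$. The corner $v^-(\varnothing)$ has key $(\varnothing,-)$, so Step 1 finds a corner $v_0$. By (3),
$$V(v_0)\cap P=\Phi,\qquad\delta(v_0)\le bg,\qquad I=V(v_0)\cap Z .$$

*Closeness to $I$.* Let $v$ be any corner of the whole family that lies in $K_\Phi$. The difference set $V(v_0)\setminus V(v)$ avoids $P$, so it has at most $2gs$ elements by Lemma 4(a). By (1), $|V(v)\setminus V(v_0)|\le2gs+bg$. Applying Lemma 4(a) to these two sets and the at most $d+2$ groups in $Z$ gives
$$|(V(v)\cap Z)\,\triangle\,I|\le c .\tag{4}$$
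In particular, Step 1 removes none of the corners $v^\pm(O)$. Every point $z$ has a corner $v$ with $V(v)\supseteq V(z)$, so we also obtain
$$|(V(z)\cap Z)\setminus I|\le c\qquad\text{for all }z\in K_\Phi .\tag{5}$$

*The output.* Ignore the budget for the moment. For each $j\in S_q$, Step 2 picks corners with the same keys as $v^\pm(S_q\setminus\{j\})$, and hence with the same locations. So the check succeeds and $A_q\supseteq I\cap V(q)$. By (4), at most $c$ elements of $V(q)\cap Z$ are missing.

If $i\in I$, then $i\in A_q$ already. Otherwise put $Y=(S_q\setminus I)\cup\{i\}$, which is disjoint from $I$. Take any $O\subseteq Y$ with $|O|\le d$, and let $v=v^\pm(O)$.

- If $v$ is old, then $O\subseteq E(v)\setminus I$.
- If $v$ is new, then $S_v\subseteq O$ and $|S_v|=d$, so $O=S_v=S_v\setminus I$.

In both cases $v$ witnesses $O$. So $Y$ itself is witnessed if $|Y|\le d$. If $|Y|=d+1$, then $v^-(O)\le q\le v^+(O)$ for all its $d$-subsets $O$, and $Y$ is a clique. We check the hypothesis of Lemma 3 next. It follows that $Y\in\mathcal L$, and Step 4 finds $i$.

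*The hypothesis of Lemma 3.* Let $\mathcal E$ be a family of witnessed $d$-sets whose intervals contain a common point $\tau$. All witnesses of $O\in\mathcal E$ lie in $K_{\Phi\cup O}$. Choose a linear function that induces the lexicographic order on $\tau$ and the witnesses, and let $H$ be its level hyperplane through $\tau$. By convexity, $C=H\cap K_\Phi$ meets $K_O$ for every $O\in\mathcal E$.

Let $z$ be the least point of $C\cap K_O$. Apply Helly's theorem in $H$ to $\{y\in C:y<z\}$ and the $d$ sets $K_j\cap H$, $j\in O$. It gives $T\subset O$ of size $d-1$ such that $z$ is also the least point of $C\cap K_T$. Charge $O$ to $T$. The set $T$ determines $z$, and the element of $O\setminus T$ belongs to $(V(z)\cap Z)\setminus I$. By (5), $T$ is charged at most $c$ times. Hence $|\mathcal E|\le c\,|\partial\mathcal E|$.

*The budget.* Let $N=|\mathcal C_\Phi|$. Steps 1 and 2 take time $\tilde O(N)$. Each remaining corner witnesses $O(c^d)$ sets. By Lemma 3, Step 3 takes time $\tilde O(N)$, and so $|\mathcal L|=\tilde O(N)$.

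For Step 4, file every $Y\in\mathcal L$ in a dictionary under $Y$ and under each subset obtained by deleting one element. Fix a set $O$ and a sign. We claim that the corners $v\in\mathcal C_\Phi$ of this sign with $S_v\setminus I=O$ have at most $4c^d$ distinct locations.

To see this, form $R\subseteq I$ by keeping each element independently with probability $1/c$. By (4), the event $S_v\cap I\subseteq R\subseteq V(v)$ has probability at least $c^{-d}(1-1/c)^c\ge c^{-d}/4$. On this event, (2) shows that $v$ is located at $a^\pm(R\cup O)$. So the events for different locations are disjoint, which proves the claim.

Each dictionary item is therefore scanned $O(c^d)$ times. By (4), at most $c$ elements are inserted into each output. Step 4 takes time $\tilde O(N)$, and the class is not abandoned. ∎

### 4.4 The algorithm

By Lemma 4(a), a group of level $g$ has at most $2n/g+s$ elements. Since $g=O(n)$, the number of stored pairs at any level is at most
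$$s\cdot O(n^d)+g\cdot O(n^{d-1})\bigl(1+s(2n/g+s)\bigr)=\tilde O(n^d).$$

**The first level.** At level $g_0$, groups have $O(\log n)$ elements. We compute all entries exactly by membership tests.

**From level $g>s$ to level $g/b$.** Call the first $bs$ groups of level $g$ *early*. Together they form the pivots of the next level. Call a pair $(q,X)$ of level $g$ *wanted* if it is not stored, and either $X$ is early or $S_q$ meets an early group. Each entry of the next level is obtained by joining the values of $b$ pairs, each stored or wanted. So it suffices to compute, for every wanted pair, a subset of $V(q)\cap X$ that is exact when $\delta(q)\le g$.

We consider every pivot $P$ and every sequence of $d+1$ groups whose first member is early, with repetitions allowed. We call $\mathrm{Extend}(P,Z)$, where $Z$ is the union of $P$ and these groups. There are $bs^2g^d$ calls, and their total time is
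$$\tilde O\bigl(g^d(n/g+s)^d\bigr)=\tilde O(n^d).$$

The value of a wanted pair $(q,X)$ is initially empty. Suppose a call with $X\subseteq Z$ outputs $A_q$. Let $A_1$ and $A_2$ be the current value and $A_q\cap X$, named so that $|A_1|\ge|A_2|$. The new value is $A_1\cup A_2$ if $|A_1\,\triangle\,A_2|\le2c$, and $A_1$ otherwise. This update takes time $\tilde O(1)$. By Lemma 5(a), the value is always a subset of $V(q)\cap X$.

Call such a subset *almost full* if it misses at most $c$ elements. If $A_2$ is almost full, then so is $A_1$, and the update takes their union. Thus an update never loses an element of an almost full set. Consequently, the final value contains every almost full set $A_q\cap X$ that was offered.

Now let $(q,X)$ be wanted, with $\delta(q)\le g$, and let $i\in V(q)\cap X$. Lemma 4(b) gives a pivot $P$ that is suitable for $(q,i)$. The corner $q$ is new for $P$, because the pair is not stored. Some call with this pivot has $S_q\cup X\subseteq Z$. By Lemma 5(b), it offers an almost full set containing $i$. So the final value is exact, and the invariant holds at level $g/b$.

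**The last level.** After $O(\log n)$ rounds we reach level $s$, where all pairs are stored. We return a corner that maximises $\sum_X|E(v,X)|$. This sum is at most $|V(v)|$, with equality for corners of deficit $0$. So the returned corner is a deepest point.

We stop the algorithm if it exceeds its time bound, which can happen only if the conclusion of Lemma 4 fails. In dimension $1$, the problem is solved by sorting the endpoints of the intervals. We have proved the following.

**Theorem 1.** *Fix $d\ge1$. Given $n$ compact convex sets in $\mathbb R^d$ through the two unit-time operations at the start of this section, a point in the largest number of sets can be found with high probability in time $\tilde O(n^d)$.*

### 4.5 Open regions

Critical regions are open, and their closures may have additional intersections. We therefore shrink them, by an amount that can be computed from the $d$-wise intersections alone.

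**Proposition 1.** *Fix $d\ge1$. Let $Q$ be $\mathbb R^d$ or a full-dimensional axis-parallel box. Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be convex functions, given through (P1)–(P3), such that each set $\{z\in Q:f_i(z)\le0\}$ is bounded. A point $z\in Q$ that maximises $|\{i:f_i(z)<0\}|$ can be found with high probability in time $\tilde O(n^d)$.*

*Proof.* Consider the sets $S$ with $1\le|S|\le d$ and $\mu_S:=-\min_Qf_S>0$. If there are none, any point is optimal. For each of them, (P3) gives the range $[\alpha_S,\beta_S]$ of the first coordinate on $\{z\in Q:f_S(z)\le0\}$. This range has positive length.

Let $\mu$ be the least $\mu_S$, and let $W$ be the greatest length $\beta_S-\alpha_S$. Let $\gamma$ be the least positive distance between two endpoints of these ranges, which we find by sorting. Put
$$\eta=\frac{\mu\gamma}{2W},\qquad K_i=\{z\in Q:f_i(z)\le-\eta\}.$$

Suppose that all $f_i$, $i\in F$, are negative at some point of $Q$, where $F\neq\varnothing$. We show that $K_F\ne\varnothing$. These functions are all negative on an open subset of $Q$. So the ranges $[\alpha_S,\beta_S]$ with $S\subseteq F$ intersect in an interval of positive length, and hence of length at least $\gamma$. Let $\tau$ be its midpoint, and let $H=\{z:z_1=\tau\}$.

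Fix such an $S$, and let $y$ minimise $f_S$ on $Q$. By symmetry, assume $y_1\le\tau$. Join $y$ to a point $y'\in Q$ with $f_S(y')\le0$ and $y'_1=\beta_S$. The segment meets $H$ in a convex combination in which $y$ has weight
$$\frac{\beta_S-\tau}{\beta_S-y_1}\ge\frac{\gamma}{2W}.$$
At this point, $f_S\le-\eta$. Thus any $d$ or fewer of the sets $K_i\cap H$, $i\in F$, intersect. By Helly's theorem in $H$, $K_F\ne\varnothing$.

Conversely, $f_i$ is negative on $K_i$. So a deepest point of $K_1,\dots,K_n$ is optimal, and Theorem 1 finds one. ∎

## 5 Competing against a single candidate ($m=1$)

With one opponent, $f_i(t_1)=0$ for every voter, and only the direction in which we leave $t_1$ matters. Consider the directional derivatives
$$f'_i(y)=\lim_{\lambda\downarrow0}\frac{f_i(t_1+\lambda y)}{\lambda}=\inf_{\lambda>0}\frac{f_i(t_1+\lambda y)}{\lambda}.$$
They are finite, convex and positively homogeneous. For smooth norms they are linear, and they define the halfspaces used in [9].

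If $z\in B_i$, then $f'_i(z-t_1)<0$. If $f'_i(y)<0$, then $t_1+\lambda y\in B_i$ for all small $\lambda>0$. Therefore $\max\nu$ equals the maximum of $|\{i:f'_i(y)<0\}|$ over the boundary of the cube $[-1,1]^d$. We apply Proposition 1 in dimension $d-1$ to each of the $2d$ facets, and keep the best direction $y$. This direction is optimal as soon as the run on one facet containing an optimum succeeds.

For each $i$ with $f'_i(y)<0$, we then find a minimiser $t_1+\lambda_iy$ of $f_i$ on the segment $[t_1,t_1+y]$. It lies in $B_i$, so $\lambda_i>0$. By convexity, the position $t_1+(\min_i\lambda_i)y$ wins all these voters.

**Theorem 2.** *Fix $d\ge2$ and let $m=1$. If (P1)–(P3) are available for the functions $f_i$ and for the functions $f'_i$, then OCP with arbitrary voter-specific norms can be solved with high probability in time $\tilde O(n^{d-1})$.*

## 6 Competing against many candidates ($m>1$)

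### 6.1 Algorithms

We compute the radii $r_i$ with $nm$ evaluations, and apply Proposition 1 with $Q=\mathbb R^d$. This gives our main result.

**Theorem 3.** *Fix $d\ge2$. Given (P1)–(P3), OCP with any number $m$ of opponents and arbitrary voter-specific norms can be solved with high probability in time $\tilde O(n^d+nm)$.*

For $\ell^p$-norms, the primitives can be implemented exactly.

**Corollary 1.** *Fix $d\ge2$, and fix a rational $p\ge1$ or $p=\infty$. Let $\|y\|_i=\|A_iy\|_p$ for invertible matrices $A_i$. Suppose that all coordinates and matrix entries are rationals of at most $L$ bits. Then an optimal position with rational coordinates of $O(L)$ bits can be found, with high probability, using $\tilde O(n^d+nm)\cdot L^{O(1)}$ bit operations on a random access machine. For $m=1$, the bound is $\tilde O(n^{d-1})\cdot L^{O(1)}$.*

*Proof.* The graphs of $f_i$ and $f'_i$ are defined by first-order formulas over the reals of constant size, with $O(1)$ input numbers as parameters. The same is true of every real number computed by our algorithms. Indeed, each of $\mu$, $\gamma$ and $W$ is determined by $O(1)$ voters and their nearest candidates. Each corner is determined by $\eta$ and $O(1)$ further voters. This includes $a^\pm(\varnothing)$, which we obtain by shifting an extreme corner by one unit. The rest of Section 4 only compares corners and tests membership. The last step of Section 5 involves one more voter.

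Only finitely many formula shapes occur. By quantifier elimination [1], each comparison reduces to evaluating fixed polynomials at $O(1)$ input numbers, which takes $L^{O(1)}$ bit operations.

Quantifier elimination also shows that each number defined by such a formula is a root of a non-zero integer polynomial of constant degree with $O(L)$-bit coefficients. If the number is non-zero, its absolute value thus lies between $2^{-O(L)}$ and $2^{O(L)}$. This applies to the coordinates of the final position $z$ and to the values $f_i(z)$. Each $f_i$ is $2^{O(L)}$-Lipschitz. So rounding $z$ to $O(L)$ bits, by binary search, loses no voter. ∎

### 6.2 A matching lower bound

We construct an instance that has $\Omega(n^d)$ places where a tiny change to one norm creates a better position. One primitive can inspect only a constant number of them.

**Theorem 4.** *Fix $d\ge2$. Suppose an algorithm accesses the norms only through (P1)–(P3), and solves OCP with probability at least $2/3$ on every instance with $m=2$, at most $n$ voters and voter-specific norms. Then it uses $\Omega(n^d)$ primitives in the worst case.*

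*Proof.* Let $N=\lfloor n/(2d)\rfloor$ be large, and let $|\cdot|$ denote the Euclidean norm. Put $t_1=\mathbf 0$ and $t_2=dN\cdot\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

Consider a bounded open convex set that is symmetric about a point $x$, contains no candidate, and has a candidate on its boundary. It is the critical region of a voter at $x$, with a suitable norm and radius $1$. We may therefore specify voters by their regions.

*The base instance.* For $j\in[d]$ and $k\in[N]$, take the box
$$\{z\in(0,dN)^d:z_j>\sqrt k\},$$
which has $t_2$ on its boundary. For $\kappa\in[dN]$, put $y_\kappa=\sqrt{\kappa/d}\cdot\mathbf 1$ and take the lens
$$\Lambda_\kappa=\{z:|z|^2<\kappa,\ |z-y_\kappa|^2<\kappa\},$$
which is symmetric about $y_\kappa/2$ and has $t_1$ on its boundary. None of these $2dN$ regions contains a candidate.

If $z$ lies in $k_j$ boxes with index $j$, then $|z|^2\ge\sum_jk_j$. So $|z|^2<\kappa$ holds for at most $dN-\sum_jk_j$ values of $\kappa$, and $\nu(z)\le dN$.

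*The modified instances.* A *spot* is a point $q=(\sqrt{k_1},\dots,\sqrt{k_d})$, where the $k_j$ are integers in $(N/2,N]$ and are not all equal. There are $\Omega(n^d)$ spots. Let $\kappa=\sum_jk_j$. For $\kappa\le\kappa'\le dN$, all coordinates of $q$ and $y_{\kappa'}$ lie in $(\sqrt{N/2},\sqrt N]$. Hence $|q-y_{\kappa'}|^2<dN/2<\kappa$. So $q$ lies on the boundary of $\Lambda_\kappa$, and inside $\Lambda_{\kappa'}$ for all $\kappa'>\kappa$.

In the instance $\mathcal I_q$, we replace $\Lambda_\kappa$ by its convex hull with the open $\varepsilon$-balls around $q$ and its mirror image $y_\kappa-q$. The lens is strictly convex. By compactness, for small $\varepsilon$ all its boundary points outside prescribed neighbourhoods of these two points remain boundary points. In particular $t_1$ remains one, because $q\neq y_\kappa$.

So the voter's norm changes only in a narrow closed double cone $C_q$ with apex $y_\kappa/2$. We choose $\varepsilon$ so small that the cones of different spots with the same $\kappa$ meet only in the apex.

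In $\mathcal I_q$, the point $q+\varepsilon'\mathbf 1$ wins $\kappa+(dN-\kappa)+1=dN+1$ votes for small $\varepsilon'>0$. Near the mirror image we have $|z|^2<\kappa$, so the bound $\nu\le dN$ still holds there. Hence all optimal positions of $\mathcal I_q$ are close to $q$. For small $\varepsilon$, no position is optimal for two different spots.

*What a primitive reveals.* Associate with each call on the base instance at most two *answer points*:

- for an evaluation of $\|z-x_i\|_i$, the point $z$;
- for (P2), or for (P3) with an empty answer, a minimiser of $f_S$ on $Q$;
- for (P3) otherwise, the two returned points.

We claim that the answer is the same in $\mathcal I_q$, unless the call involves the modified voter and an answer point lies in $C_q$ and is not the apex.

This is clear for (P1). In (P2) and (P3), convexity implies that a locally optimal point is globally optimal, also for the lexicographic order. If an answer point lies outside $C_q$, nothing changes near it. Suppose it is the apex. In both instances, the function of the modified voter attains its least value $-1$ there and nowhere else. If the relevant level, $\min_Qf_S$ or $\theta$, equals $-1$, the apex is the only solution in both instances. Otherwise this voter is inactive near the apex in both. This proves the claim.

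A call involves at most $d$ voters, so its answer changes for at most $2d$ spots. Fix the random choices of an algorithm that makes at most $T$ calls. On all but $2dT$ of the instances $\mathcal I_q$, it behaves as on the base instance, and its output is optimal for at most one of those. Averaging over the random choices shows that $2dT+1$ is at least two thirds of the number of spots. ∎

## 7 Discussion

For arbitrary voter-specific norms, Theorems 3 and 4 determine the complexity of OCP against two opponents up to logarithmic factors. The lower bound concerns access through primitives. It says nothing about a particular explicit norm, and $\ell^\infty$ admits a smaller exponent [3]. We have not proved a matching lower bound for Theorem 2.

Proposition 1 allows nested regions. It therefore also applies, through the reduction in [9], to maximising the total score under positional rules with bounded integer scores. It does not cover the rank objective of [9]: a position of best rank can have a large deficit, and we compute supporters exactly only when the deficit is small.

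Our constants and logarithmic factors are large, and we do not claim that the algorithm is practical. It would be interesting to reduce them, and to decide whether time $\tilde O(n^d)$ can be reached deterministically for arbitrary convex sets.

## A Proof of Lemma 3

Sort the $2N$ endpoints, placing left endpoints first in case of ties, and replace them by their ranks. This preserves which subfamilies of intervals have a common point.

We use a recursive procedure. It receives a range $J$ of consecutive ranks and a family $\mathcal F\subseteq\mathcal H$ of members whose intervals meet $J$. Initially $J=[2N]$ and $\mathcal F=\mathcal H$.

A member is *short* if its interval has an endpoint in $J$. Otherwise it is *long*, and its interval contains $J$. A $(d-1)$-set is *protected* if it lies in a short member. There are at most $|J|$ short members and at most $d|J|$ protected sets. The procedure has two steps.

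1. While some unprotected $(d-1)$-set lies in at least one and at most $2dc$ members of $\mathcal F$, output the pairwise unions of these members and delete the members from $\mathcal F$.
2. If $|J|=1$, output every union of two remaining members that has size $d+1$. Otherwise, recurse on each half of $J$ with the remaining members whose intervals meet that half.

*Running time.* Let $\mathcal E$ be the family of long members that remain after Step 1. Each unprotected set in $\partial\mathcal E$ lies in more than $2dc$ remaining members, all of which are long. The intervals of $\mathcal E$ have a common point, so
$$|\mathcal E|\le c\,|\partial\mathcal E|\le c\Bigl(d|J|+\frac{d|\mathcal E|}{2dc}\Bigr).$$
Thus $|\mathcal E|\le2cd|J|$. It follows that every call receives $O(c|J|)$ members. It outputs $O(c)$ sets per deleted member, and $O(c^2)$ further sets if $|J|=1$. With the incidences kept in a dictionary, the call takes time $\tilde O(c^2|J|)$. Summing over the $O(\log N)$ depths of the recursion gives $\tilde O(c^2N)$.

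*Correctness.* Let $Y$ be a clique, and let $\tau$ be a rank common to the intervals of its $d$-subsets. Follow the recursion towards the range $\{\tau\}$. If none of these subsets is deleted on the way, Step 2 outputs $Y$ at the end.

Otherwise, consider the first time one of them is deleted. The deletion is caused by a $(d-1)$-set $T\subset Y$. Two $d$-subsets of $Y$ contain $T$, and both are present at that moment. Their union is $Y$, so Step 1 outputs it. ∎

## B Proof of Lemma 4

There are $O(n^{2d})$ difference sets, and they do not depend on the labels.

(a) The variable $|D\cap X|$ is binomial with mean $|D|/g$. By Chernoff's bounds, each of the two inequalities fails with probability at most $e^{-s/4}$. There are polynomially many pairs $(D,X)$. So for large $C_0$, part (a) fails with probability at most $1/(3n)$.

(b) Fix a level $g>s$. Then $g\ge bs$, so $s\le g/2$ and $g\ge4$. Reveal the pivots one at a time, and let $U$ be the union of those revealed so far. Call $U$ *regular* if
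$$|D|\le4|D\setminus U|+g$$
for every difference set $D$.

Each element lies outside $U$ independently with probability at least $1/2$. The inequality is trivial for $|D|\le g$. For larger $D$, it fails with probability at most $e^{-|D|/16}\le e^{-s/16}$. So, except with probability $1/(3n)$, all the sets $U$ at all levels are regular.

Fix a corner $q$ with $\delta(q)\le g$ and an element $i\in V(q)$. Condition on any history for which $U$ is regular. The next pivot $P$ contains each element outside $U$ independently, with a common probability $\rho\in[1/g,2/g]$. We show that $P$ is suitable for $(q,i)$ with probability at least
$$\pi=\tfrac12\,16^{-Mb}.$$

First reveal only $\Phi=V(q)\cap P$. Fix a sign and $O\subseteq S_q\cup\{i\}$, and let $w=a^\pm(\Phi\cup O)$. Call $k\in V(q)\setminus U$ *critical* if
$$a^\pm\bigl((\Phi\setminus\{k\})\cup O\bigr)\notin K_k .$$
This event is independent of whether $k\in\Phi$.

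Lemma 1 gives $S\subseteq\Phi\cup O$ with $|S|\le d$ and $a^\pm(S)=w$. By (2), no element of $\Phi\setminus S$ is critical. So $\Phi$ always contains at most $d$ critical elements, and the expected number of all critical elements is at most $d/\rho\le dg$. Every element of $V(q)\setminus(U\cup V(w))$ lies outside $\Phi$ and is critical.

Apply Markov's inequality to the sum over the at most $M$ choices of sign and $O$. With probability at least $1/2$, all the points $w$ satisfy
$$|V(q)\setminus(U\cup V(w))|\le2Mdg .$$
Each $w$ is the location of a corner, so regularity gives $|V(q)\setminus V(w)|\le(8Md+1)g$. By (1) and the choice of $b$,
$$\delta(w)\le bg\qquad\text{and}\qquad|V(w)\setminus V(q)|\le bg .$$

Now reveal $P\setminus V(q)$, which is independent of $\Phi$. The sets $V(w)\setminus V(q)$ have at most $Mbg$ elements in total. So $P$ avoids all of them with probability at least $(1-2/g)^{Mbg}\ge16^{-Mb}$. In that case $V(w)\cap P=\Phi$ for every $w$, and $P$ is suitable.

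Hence the probability that all the sets $U$ are regular and no pivot is suitable for $(q,i)$ is at most $(1-\pi)^s$. The constant $\pi$ depends only on $d$. For large $C_0$, a union bound over the $O(n^{d+1}\log n)$ triples $(g,q,i)$ contributes at most $1/(3n)$. The three failure probabilities sum to at most $1/n$. ∎
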